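\documentclass{amsart}
\usepackage{amssymb}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

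\begin{document}
\title[Equidistribution in incidence problems]{Equidistribution in Large Stable Incidence Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines where the solutions of a large random incidence problem lie. The unknowns are real or complex subspaces of fixed dimensions. They are subject to a fixed number of incidence conditions with independent uniform flags, whose dimensions are linear in a parameter $m$ up to bounded terms, and there are as many equations as unknowns. A Grassmannian maximum likelihood estimate turns the configuration cut out on each solution into a point of a Riemannian moduli space. Our main result is that, if the general configuration is stable and has $D\ge1$ moduli, these points become uniformly distributed as $m\to\infty$. There are $(\beta m/2\pi)^{\beta D/2}$ of them per unit volume, where $\beta=1$ over $\R$ and $\beta=2$ over $\C$, and the convergence holds in every $L^p$, $p<\infty$. Under these assumptions, the theorem applies to Schubert problems and to subrepresentations of quivers.

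As an application, the probability that a real Gaussian tensor of format $a\times m\times\ell$, with $\ell=(a-1)(m-1)+1$, has rank $\ell$ tends to $0$ for $a=3$ and to $1$ for each fixed $a\ge4$.
\end{abstract}
\maketitle

\section{Introduction}
Let $U_1,\ldots,U_n$ be a sample in the Grassmann manifold $\Gr(m,r)$ of $r$-planes in $\R^m$ or $\C^m$. Auderset, Mazza and Ruh \cite{amr} proved that it has a unique maximum likelihood estimate of scatter unless some subspace $V$ meets the $U_k$ in too large dimensions. They were thus led to ask, in their Section 5, when an $s$-plane $V$ with prescribed dimensions $d_k=\dim(U_k\cap V)$ exists. For almost all samples they obtained the necessary condition
\begin{equation}\label{necessary}
\sum_{k=1}^n d_k(m+d_k-r-s)\le s(m-s).
\end{equation}
They also observed that over $\R$ the question has no almost sure answer: four random lines in projective space may or may not have a real transversal. The real solutions of an incidence problem form a random set of random size, and the task is to describe this set.

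All solutions of a Schubert problem can be real \cite{vakil}, and the possible numbers of real solutions for four subspaces are studied in \cite{fm}. B\"urgisser and Lerario \cite{bl} began the study of the expected number. For conditions of codimension one, its asymptotics were found in \cite{bl} and \cite{lm}. A framework for general conditions is developed in \cite{bblm}, where it is pointed out that very little is known about the resulting numbers. These works concern expectations. The case that is thoroughly understood, including the fluctuations and the position of the solutions, is the eigenvalue problem for a Gaussian matrix pencil (see \cite{eks} and \cite{forrester}).

We will show that Grassmannian estimation provides the coordinates in which the solution set becomes simple. The intersections $V\cap U_k$ are a sample of subspaces of $V$. Standardized by their own maximum likelihood estimate, they define a point of a Riemannian manifold $\cM$ which does not depend on $m$. \emph{As $m\to\infty$, the solutions fill $\cM$ uniformly, with a density that depends only on $m$, on the field and on the dimension of $\cM$.} In particular, the number of real solutions obeys a law of large numbers, whose constant is a volume. We assume that the dimension of $V$ and the number of conditions are fixed, that there are as many equations as unknowns, that the general sample in $V$ is stable, and that $\dim\cM>0$. The regime of \cite{bl} and \cite{lm}, where the number of conditions grows, is not treated. On the other hand, we allow flags, several unknown subspaces and tensor multiplicities, so that Schubert problems are only one instance.

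Over $\C$, the total number of solutions is the dimension of a space of invariants \cite{dsw}, and it is classical that such dimensions grow like volumes \cite{heckman}. What is new in that case is the position of the solutions. The form of the answer was suggested by these results and by the equidistribution of zeros of random sections \cite{sz}. As in \cite{eks} and \cite{bl}, the count is reduced to the expected absolute value of a random determinant. General methods give the exponential order of such expectations \cite{bbm}. We need them up to a factor $1+o(1)$, and find that they are governed by the maximum of the likelihood and by its Hessian. McCullagh's approximation of permanents \cite{mccullagh} has a similar shape.

Section 2 sets up the model. Section 3 states the main result, Theorem~\ref{main}, and derives a case in which \eqref{necessary} is asymptotically sufficient over $\R$. Examples 1 to 4 treat four subspaces, Schubert problems, tensor ranks and quivers. Section 4 collects the properties of the likelihood that we need, Section 5 evaluates the determinant, and Section 6 proves the theorem by computing all moments.

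\section{The random incidence model}
\subsection{Incidence problems}
Let $\F=\R$ or $\C$ and $\beta=\dim_\R\F$. We write $A^*$ for the adjoint of a matrix and $|A|$ for its Frobenius norm. Standard Gaussian variables satisfy $\E|\gamma|^2=1$, and complex ones are circular.

To handle several unknowns at once, we use spaces $V=(V_i)$ graded by a finite set. Subspaces and linear maps of such spaces are understood to be graded. The following data are fixed.
\begin{itemize}
\item Positive integers $s_i$ and $u_i$. We set $\F^s=(\F^{s_i})$, $[V]=\sum u_i\dim V_i$ and $S=[\F^s]$.
\item A finite set of indices $j$, divided into ordered \emph{chains}, and integers $\nu_{ij}\ge0$ which depend on $j$ only through its chain. We set $V^j=\bigoplus_iV_i\otimes\F^{\nu_{ij}}$. This space is regarded as ungraded. A linear map of $V$ acts on it, and keeps its name.
\item Real weights $w_j>0$, and integers $0<d_j\le\dim(\F^s)^j$ which increase strictly along each chain.
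\end{itemize}
For Schubert problems there is a single index $i$ and $u_i=\nu_{ij}=1$, so that $V^j=V$ and $[V]=\dim V$.

A \emph{configuration} is a family $x=(E_j)$ of subspaces $E_j\subseteq(\F^s)^j$ of dimension $d_j$, increasing along each chain. The configurations form a product $\cX$ of flag manifolds. Put
\[
f=\dim_\F\cX,\qquad D=f-\sum s_i^2+1.
\]

Let $m\to\infty$ along any sequence of integers, and let $\F^{\mathbf m}=(\F^{m_i})$. For each chain, independently, choose a uniformly distributed increasing flag $(U_j)$ in $(\F^{\mathbf m})^j$. Denote by $c_j$ the codimension of $U_j$ in the next member of its flag, or in the whole space if it is the last. We assume that
\begin{equation}\label{size}
m_i=u_im+O(1),\quad c_j=w_jm+O(1),\quad \sum_jc_jd_j=\sum_is_i(m_i-s_i)+f.
\end{equation}
A \emph{solution} is a subspace $V\subseteq\F^{\mathbf m}$ with $\dim V_i=s_i$ and
\[
\dim(V^j\cap U_j)\ge d_j\quad\text{for all }j.
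\]
The last condition in \eqref{size} says that there are as many equations as unknowns. It implies $\sum w_jd_j=S$.

\subsection{Estimates and the shape of a solution}
Let $P_j=X_jX_j^*$ be the orthogonal projector onto $E_j$, where $X_j$ has orthonormal columns. The negative log-likelihood of a positive definite $\Sigma=(\Sigma_i)$ is
\[
\ell_x(\Sigma)=\frac12\sum_jw_j\log\det(X_j^*\Sigma^{-1}X_j)+\frac12\sum_iu_i\log\det\Sigma_i .
\]
This is a weighted form of the function studied in \cite{amr}. Its minimizers are the \emph{estimates} of $x$. Set $\Tr a=\sum u_i\tr a_i$, and define a self-adjoint map $\mu(x)$ of $\F^s$ by
\[
\Tr(a\,\mu(x))=\sum_jw_j\tr(aP_j)\quad\text{for all linear maps $a$ of $\F^s$}.
\]
We call $x$ \emph{balanced} if $\mu(x)=I$. The likelihood equation for $\Sigma$ says that $\Sigma^{-1/2}x$ is balanced. We call $x$ \emph{stable} if
\begin{equation}\label{stable}
\sum_jw_j\dim(E_j\cap T^j)<[T]\qquad(0\ne T\subsetneq\C^s).
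\end{equation}
Here the $E_j$ are complexified when $\F=\R$. Stability is a Zariski open condition. If one complex configuration is stable, then almost all configurations are, over either field.

A tangent vector to $\cX$ is a family of maps $\xi_j:E_j\to E_j^\perp$, and we use the metric $|\xi|^2=\sum w_j|\xi_j|^2$. Let $\cM$ be the set of balanced stable configurations modulo the isometries of $\F^s$, with the quotient metric. By Proposition~\ref{basic} below, $\cM$ is a manifold, and a stable $x$ has an estimate $\Sigma$ which is unique up to a factor. The class of $\Sigma^{-1/2}x$ in $\cM$ is the \emph{shape} of $x$. It does not change when an invertible linear map is applied to $x$. So a solution $V$ has a well-defined shape $x(V)\in\cM$ whenever $(V^j\cap U_j)$ is a stable configuration in $V\cong\F^s$.

\section{Equidistribution of the solutions}
\begin{theorem}\label{main}
Assume that \eqref{size} holds, that some configuration is stable, and that $D\ge1$. Then $\cM$ has real dimension $\beta D$ and $0<\vol\cM<\infty$. For large $m$, almost surely, $(V^j\cap U_j)$ is a stable configuration of dimensions $(d_j)$ for every solution $V$. For every bounded Borel function $F$ on $\cM$,
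\[
\Bigl(\frac{2\pi}{\beta m}\Bigr)^{\beta D/2}\sum_{V\text{ solution}}F(x(V))\longrightarrow\int_\cM F\,d\vol\qquad(m\to\infty)
\]
in $L^p$ for all $p<\infty$.
\end{theorem}

Over $\R$, the number of solutions divided by $(m/2\pi)^{D/2}$ therefore tends to $\vol\cM$ in probability. This has the following consequence for the question of \cite{amr}.

\begin{corollary}\label{exist}
Fix integers $0<d<s$ and $n>s^2/(d(s-d))$. Let $m\to\infty$ through values for which $d$ divides $s(m-s)$, and let $0<r=r(m)<m$. Let $U_1,\ldots,U_n$ be independent and uniform in the real Grassmannian $\Gr(m,r)$. If
\[
nd(m+d-r-s)\le s(m-s),
\]
then, with probability tending to one, some real $V\in\Gr(m,s)$ satisfies $\dim(U_k\cap V)\ge d$ for all $k$. If the inequality fails, almost surely there is no such $V$.
\end{corollary}
\begin{proof}
The second assertion is the dimension count of \cite[Proposition 2]{amr}. For the first, split the integer $s(m-s)/d+n(s-d)$ as evenly as possible into $c_1+\cdots+c_n$. The inequality gives $c_k\ge m-r$, so we may replace $U_k$ by a uniform subspace of it of codimension $c_k$ in $\R^m$. Now \eqref{size} holds with $w_k=s/(nd)$, and \eqref{stable} is the uniqueness criterion of \cite{amr} for a sample of size $n$ in the complex $\Gr(s,d)$. By the theorem of \cite[Section 5]{amr}, almost all such samples satisfy it. Finally $D=nd(s-d)-s^2+1>1$, so Theorem~\ref{main} applies.
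\end{proof}

Solutions are transported by linear maps. Hence the corollary also holds for samples from any Grassmannian distribution, that is, for spans of centered normal vectors with a common invertible covariance. Before proving the theorem, we work out what it says in four situations.

\begin{example}
Take four uniform subspaces of dimension $m/2$ in $\R^m$, and look for the planes $V$ meeting each of them in a line. For $m=4$ this is Example 2 of \cite{amr}. We have $s=2$, $d_j=1$, $w_j=1/2$ and $D=1$. Four lines in $\R^2$ are stable when they are distinct, and balanced when they form two orthogonal pairs. If the pairs make angles $\alpha,\alpha'$ with an axis, the metric is $d\alpha^2+d\alpha'^2$. The quotient metric is $d\psi^2/2$, where $\psi=\pm(\alpha-\alpha')$ modulo $\pi$ ranges over $(0,\pi/2)$. There are three pairings, so $\vol\cM=3\pi/(2\sqrt2)$. Up to the order of the lines, their cross-ratio is $\sin^2\psi$.

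Thus \emph{the number of real solutions is asymptotic in probability to $\frac34\sqrt{\pi m}$. In the limit, one third of their cross-ratios fall in $(0,1)$, where they follow the arcsine law.}
\end{example}

\begin{example}
Let $\lambda^1,\ldots,\lambda^n$ be partitions with at most $s$ parts and total size $sb$, where $b$ is a positive integer. Consider the Schubert problem $(t\lambda^1,\ldots,t\lambda^n)$ in $\Gr(m,s)$, with $m=s+tb$, for independent uniform flags. It has an index $j=(k,h)$ for each $h$ with $\lambda^k_h>\lambda^k_{h+1}$. Here $d_j=h$ and $w_j=(\lambda^k_h-\lambda^k_{h+1})/b$, and $U_j$ has codimension $s-h+t\lambda^k_h$. Condition \eqref{size} holds.

A configuration amounts to the self-adjoint matrices $A_k=b\sum_hw_{(k,h)}P_{(k,h)}$, of spectrum $\lambda^k$. It is balanced when it solves Horn's equation
\[
A_1+\cdots+A_n=bI.
\]
We have $\dim(E\cap T)\le\tr(P_EP_T)$, with equality exactly when the two projectors commute. So a balanced configuration is stable exactly when the $A_k$ act irreducibly on $\C^s$. Therefore, \emph{if Horn's equation has an irreducible solution and $D\ge1$, the solutions of the Schubert problem equidistribute, as $t\to\infty$, among the conjugacy classes of irreducible solutions of Horn's equation.} Real solutions correspond to symmetric matrices and complex solutions to Hermitian ones.
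\end{example}

\begin{example}
Fix $a\ge2$ and put $\ell=(a-1)(m-1)+1$. The $\ell$ slices of a real $a\times m\times\ell$ tensor with independent standard Gaussian entries span a uniform subspace $U\subset\R^m\otimes\R^a$ of codimension $m+a-2$. Its lines of rank one matrices correspond to the solutions of the problem with $s=d=u=w=1$ and $\nu=a$. Every configuration is stable and balanced, and $\cM=\R\mathbb P^{a-1}$. So the number of these lines is asymptotic in probability to
\[
(m/2\pi)^{(a-1)/2}\vol(\R\mathbb P^{a-1}).
\]
For $a=2$ this is the value $\sqrt{\pi m/2}$ of \cite{eks}. For $a=3$ it is $m$, whereas $\ell=2m-1$. For $a\ge4$ it is of larger order than $\ell$.

The tensor has rank at least $\ell$, with equality exactly when $U$ is spanned by matrices of rank one. Almost surely any $\ell$ of the lines are independent. Indeed, a general hyperplane meets an irreducible nondegenerate complex curve in $\mathbb P^\ell$ in points any $\ell$ of which are independent \cite[III.1]{acgh}, and this applies to a general curve section of the Segre variety. So the rank is $\ell$ exactly when there are at least $\ell$ real lines, a criterion due to \cite{ber}. We conclude that \emph{the probability of rank $\ell$ tends to $0$ for $a=2,3$ and to $1$ for each $a\ge4$.} For $a=2$ the probability is known exactly \cite{bf}.
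\end{example}

\begin{example}
Let the indices $i$ be the vertices of a quiver. At each vertex which is not a sink, choose a uniform subspace $U_i$ of dimension $m_i$ in $\F^{m_i}\oplus\bigoplus_{i\to k}\F^{m_k}$. Almost surely it is the graph of a family of maps $\F^{m_i}\to\F^{m_k}$, so we obtain a random representation. With $d_i=s_i$, the solutions are its subrepresentations of dimension $s$. The last condition in \eqref{size} is the vanishing of the Euler form at $(s,\mathbf m-s)$, which is the situation of \cite{dsw}. \emph{Whenever some configuration is stable and $D\ge1$, the isomorphism classes of these subrepresentations equidistribute in $\cM$.}
\end{example}

\section{The likelihood function}
We keep the assumptions of Theorem~\ref{main}. To study $q$ solutions together, we use the space $\cX_q$ of configurations in $\F^{qs}$ of dimensions $qd_j$. The metric, $\ell$ and $\mu$ are defined on it as before. The integer $q\ge1$ is fixed, and constants may depend on it and on the fixed data.

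Let $\fg$ be the algebra of linear maps of $\F^{qs}$, with the scalar product $\langle a,b\rangle=\re\Tr(a^*b)$ and its norm. Write $\fg=\fk\oplus\fp$ for the decomposition into skew-adjoint and self-adjoint parts, and $K$ for the group of isometries. An element $a\in\fg$ defines the tangent vector $a\cdot y=((I-P_j)aP_j)$ at $y\in\cX_q$. Define a symmetric operator $\cH_y$ on $\fg$ by
\begin{equation}\label{hessian}
\langle a,\cH_ya\rangle=\frac12\sum_jw_j|P_ja-aP_j|^2
=\frac12\Tr\bigl((a^*a+aa^*)\mu(y)\bigr)-\sum_jw_j|P_jaP_j|^2 .
\end{equation}
It commutes with $a\mapsto a^*$, and $\langle a,\cH_ya\rangle=|a\cdot y|^2$ for $a\in\fk\cup\fp$.

For invertible $g\in\fg$ put $\phi_y(g)=\ell_y((g^*g)^{-1})$. Then $\phi_y(g'g)=\phi_{gy}(g')+\phi_y(g)$, and $\phi_y$ vanishes on $K$. For $v\in\fp$, expanding the logarithms gives
\begin{equation}\label{taylor}
\phi_y(e^v)=\langle v,\mu(y)-I\rangle+\langle v,\cH_yv\rangle+O(|v|^3).
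\end{equation}
The gradient of $y\mapsto\langle v,\mu(y)\rangle$ is $2v\cdot y$. If $h$ is the vector of eigenvalues of $v$, the Cauchy--Binet formula in an eigenbasis gives
\begin{equation}\label{binet}
\phi_y(e^v)=\frac12\sum_jw_j\log\sum_Ap_{jA}e^{2\langle h,\chi_{jA}\rangle}-\langle h,\chi\rangle .
\end{equation}
The $p_{jA}$ are the squared moduli of the Pl\"ucker coordinates of $E_j$, so $\sum_Ap_{jA}=1$. The integer vectors $\chi_{jA}$ and $\chi$ depend neither on $y$ nor on the basis. In particular, $\phi_y(e^{tv})$ is convex in $t$.

We use the following facts about a bounded semialgebraic set $A$ of dimension $k$ (see \cite{bcr}, \cite{dries} and \cite{yc}). For $\rho\le\delta$, the part of $A$ in any ball of radius $\delta$ is covered by $C(\delta/\rho)^k$ balls of radius $\rho$, and has $k$-volume at most $C\delta^k$. The set $\bar A\setminus A$ has dimension less than $k$. A semialgebraic equivalence relation has a semialgebraic set of representatives. Finally, for a continuous semialgebraic function $g\ge0$ on $\bar A$ which has zeros, the distance to its zero set is at most $Cg^\alpha$ for some $\alpha>0$ (\L ojasiewicz's inequality).

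A \emph{morphism} of configurations is a linear map which sends each $E_j$ into the corresponding $E_j'$. The next statement is standard (compare \cite{kn}, \cite{king} and \cite[Theorem 1]{amr}).

\begin{proposition}\label{basic}
A morphism between stable configurations is zero or invertible, and their endomorphisms are scalars. A stable configuration has an estimate, unique up to a factor. The space $\cM$ is a nonempty manifold of dimension $\beta D$ and finite volume.
\end{proposition}
\begin{proof}
Suppose that a morphism has kernel $T\ne0$ and image $T'\ne0$. Stability of its source gives $\sum w_j\dim(E_j'\cap T'^j)>S-[T]=[T']$, which contradicts stability of its target. Subtracting a complex eigenvalue then shows that endomorphisms are scalars.

Let $v\in\fp$ have distinct eigenvalues $h_1<h_2<\cdots$, and let $T_k$ be the sum of the first $k$ eigenspaces. By \eqref{binet}, the slope of $\phi_x(e^{tv})$ at $t=+\infty$ is
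\[
\sum_k(h_{k+1}-h_k)\Bigl([T_k]-\sum_jw_j\dim(E_j\cap T_k^j)\Bigr).
\]
It is positive unless $v$ is scalar. By convexity, $v\mapsto\phi_x(e^v)$ is proper modulo scalars, so it has a minimum. If $y$ and $e^vy$ are both balanced, the convex function $\phi_y(e^{tv})$ has derivative zero at $0$ and $1$. Then $\cH_yv=0$, so $v$ commutes with all $P_j$. This gives uniqueness.

At a stable $x$, the vector $v\cdot x$ vanishes only for scalar $v$. Hence $\mu$ is a submersion there into $\{\Tr\mu=S\}$. The isometries act freely modulo scalars. So $\cM$ is a manifold of dimension $\beta D$. It is the image of a bounded semialgebraic set of representatives, of the same dimension, under a map which does not increase lengths. Its volume is therefore finite.
\end{proof}

Let $\cY$ be the manifold of ordered decompositions $\F^{qs}=V_1\oplus\cdots\oplus V_q$ into subspaces of dimension $s$, carrying stable, pairwise non-isomorphic configurations $x_1,\ldots,x_q$. From now on, a subscript on $V$ numbers such subspaces. The dimension of $\cY$ over $\F$ is
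\[
f_q=qf+q(q-1)\sum s_i^2 .
\]
The direct sum maps $\cY$ to $\cX_q$. There are no nonzero morphisms between different summands, so this map is an immersion, and it is $q!$-to-one onto a semialgebraic set. We give $\cY$ the induced metric and use the same letter for a point and its image.

Let $\cB\subset\cY$ consist of the orthogonal decompositions with balanced summands. At $y_0\in\cB$, the kernel of $\cH_{y_0}$ is the $\F$-span of the projectors $p_1,\ldots,p_q$ onto the summands. Write $\det'$ for the product of the nonzero eigenvalues. Set $\varsigma=2$ if $\F=\R$, and $\varsigma=2\pi\sqrt S$ if $\F=\C$.

\begin{lemma}\label{polar}
Every $y\in\cY$ is uniquely $e^vy_0$ with $y_0\in\cB$ and $v\in\fp$ orthogonal to $\ker\cH_{y_0}$. The space $\fp\cdot y_0$ is the normal space of $\cB$ in $\cY$. The quotient $\cB/K$ is isometric to the set of $q$-tuples of distinct points of $\cM$, and
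\begin{equation}\label{orbit}
\vol(Ky_0)=\varsigma^{-q}\vol(K)\,{\det}'(\cH_{y_0}|\fk)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
By Proposition~\ref{basic}, $y=gy_1$ with $y_1\in\cB$. The uniqueness argument above shows that the estimates of $y$ form the flat $\{ge^ag^*\mid a\in\fp\cap\ker\cH_{y_1}\}$ in the space of positive definite maps. This space has nonpositive curvature, so there is exactly one point $e^{2v}$ of the flat at which the geodesic from $I$ meets it orthogonally. With $y_0=e^{-v}y$, this is the first assertion.

Since $\mu$ is constant on $\cB$, the gradients $2v\cdot y_0$ are normal to it, and they span the normal space by a count of dimensions. Motions inside the summands are orthogonal to each other and to $a\cdot y_0$ for block off-diagonal $a$. Hence the quotient metric is the product metric. The stabilizer of $y_0$ is $\{\sum z_lp_l\mid |z_l|=1\}$, of volume $\varsigma^q$, which gives \eqref{orbit}.
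\end{proof}

Let $\Lambda(y)=-\inf_g\phi_y(g)$ be the log-likelihood ratio. For $y=e^vy_0$ as above, $\Lambda(y)=\phi_{y_0}(e^v)$. The second inequality below is a version, for real weights, of one in \cite{bfgoww}.

\begin{lemma}\label{ratio}
For $y=e^vy_0\in\cY$ we have $\dist(y,y_0)^2\le C\Lambda(y)$, the distance being taken in $\cX_q$. If $|\mu(y)-I|$ is small enough, then $\Lambda(y)\le C|\mu(y)-I|$.
\end{lemma}
\begin{proof}
Let $z_j$ be the unit Pl\"ucker vector of the $j$th subspace of $y_0$, and $\alpha_j$ its angle with $e^vz_j$. Jensen's inequality gives $\langle z_j,e^vz_j\rangle\ge e^{\tr(vP_j)}$. As $y_0$ is balanced,
\[
-\sum w_j\log\cos\alpha_j\le\sum w_j\log|e^vz_j|-\Tr v=\Lambda(y).
\]
This proves the first inequality.

For the second, take any element of $\fp$ and write \eqref{binet} for it. For a nonnegative array $p'=(p'_{jA})$ whose rows have a common sum $t(p')$, put $e(p')=\sum w_jp'_{jA}\chi_{jA}-t(p')\chi$. Then $|e(p)|\le C|\mu(y)-I|$. The arrays for which $e(p')$ lies in a given closed orthant form a polyhedral cone, on which $t$ and the $\ell^1$-norm of $e$ are linear. There are finitely many such cones, each with finitely many generators. Decompose $p$ into generators of its cone. Those with $e\ne0$ contribute at most $C|e(p)|$ to $t$. The others add up to an array $p'\le p$ with $e(p')=0$ and $t(p')\ge1-C|e(p)|$. Replacing $p$ by $p'$ in \eqref{binet} and applying Jensen's inequality bounds \eqref{binet} below by $\frac12\sum w_j\log t(p')$.
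\end{proof}

\section{A Gaussian determinant}
Let $Y$ be a centered Gaussian linear map from $\F^\sigma$ to a finite-dimensional Hilbert space $\cE$, circular if $\F=\C$, with $\E YY^*=I$. Let $\Pi$ be an orthogonal projector of $\cE$ of rank $\sigma N$. For independent copies $Y_k$ of $Y$, put
\[
Z(Y,\Pi)=(e/N)^{\beta\sigma N/2}\,\E\bigl|\det(\Pi Y_1,\ldots,\Pi Y_N)\bigr|^\beta,
\]
where the determinant is taken in an orthonormal basis of the range of $\Pi$. Give $\F^{\sigma\times\sigma}$ the scalar product $\re\tr(a^*b)$, and let $\fu$ be the subspace of skew-adjoint matrices. Define
\[
\iota(a)=\E\,YaY^*,\qquad \iota^*(A)=\E\,Y^*AY,\qquad\Phi(a)=\iota^*(\Pi\iota(a)\Pi).
\]

\begin{proposition}\label{det}
The following hold as $N\to\infty$, uniformly for fixed $\sigma$ and $C_0$.

{\rm(a)} $Z(Y,\Pi)\le N^C$.

{\rm(b)} Let $\cH$ be a symmetric operator on $\F^{\sigma\times\sigma}$ which commutes with $a\mapsto a^*$ and satisfies $0\le\cH\le2$, $\cH I=0$ and $|\Phi-N(1-\cH)|\le C_0\log^2N$. Then, for each $\eps>0$,
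\[
Z(Y,\Pi)\le C_\eps N^\eps\det\bigl((\cH+1/N)|\fu\bigr)^{-1/2}.
\]

{\rm(c)} Suppose in addition that $Y$ and $\Pi$ are block diagonal for orthogonal decompositions of $\F^\sigma$ and $\cE$ into $q$ summands, that the summands of $\F^\sigma$ have dimension $S$, and that the blocks of $\Pi$ have rank $SN$. Suppose that $\ker\cH$ is the $\F$-span of the projectors $p_l$ onto the summands, and that the other eigenvalues are at least $N^{-c}$, where $c=1/(100\sigma)$. Then
\[
Z(Y,\Pi)\sim\Bigl(\frac{\varsigma}{\sqrt2}\Bigr)^q\Bigl(\frac{\beta N}{2\pi}\Bigr)^{q(\beta-1)/2}{\det}'(\cH|\fu)^{-1/2}.
\]
\end{proposition}

\begin{proof}
We reveal the blocks one at a time, in the order $k=N,\ldots,1$. An event is called \emph{overwhelming} if its complement has probability $O(N^{-A})$ for every $A$.

\emph{Step 1: factorization.} Put $\Pi_N=\Pi$ and $G_k=Y_k^*\Pi_kY_k$. Obtain $\Pi_{k-1}$ by removing the range of $\Pi_kY_k$ from that of $\Pi_k$. If $G_k$ is singular, remove further directions, so that the rank is $\sigma(k-1)$; in case (c), do so in such a way that each block has rank $S(k-1)$. Then
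\[
|\det(\Pi Y_1,\ldots,\Pi Y_N)|^\beta=\prod_k(\det G_k)^{\beta/2}.
\]
Let $\E_k$ be the expectation given $Y_N,\ldots,Y_{k+1}$. Define $\Phi_k$ like $\Phi$, with $\Pi_k$ in place of $\Pi$, and write
\[
T_k=\E_kG_k=\Phi_kI=kI+\theta_k,\qquad\tr\theta_k=0.
\]
The map $\iota$ is unital and completely positive. It therefore contracts operator norms and satisfies $\iota(a)^*\iota(a)\le\iota(a^*a)$. Hence $\langle a,\Phi_ka\rangle=|\Pi_k\iota(a)\Pi_k|^2\le\tr(T_ka^*a)$, so that
\begin{equation}\label{spectrum}
0\le\Phi_k\le k+|\theta_k|.
\end{equation}
Each column of $Y$ has covariance at most $I$. By the equivalence of moments of Gaussian quadratic forms, for every operator $A$ on $\cE$,
\begin{equation}\label{chaos}
\|Y^*AY-\iota^*(A)\|_{L^p}\le C_p|A|.
\end{equation}
Also $|\iota^*(A)|$ is at most the trace norm of $A$. Since $\det G_k\le(\tr G_k/\sigma)^\sigma$, we get
\begin{equation}\label{crude}
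\E_k(\det G_k)^\beta\le k^{\beta\sigma}(1+C/k).
\end{equation}
So the normalized random variable whose mean is $Z$ has $L^2$-norm at most $N^C$. This proves (a). It also shows that restricting to an overwhelming event changes $Z$ by $O(N^{-A})$ for every $A$.

\emph{Step 2: the evolution of $\Phi_k$.} We claim that, under the assumptions of (b), for each $\eps>0$ it is overwhelming that
\begin{equation}\label{rigid}
|\Phi_k-\bar\Phi_k|\le N^\eps\quad\text{for all $k$, where }\bar\Phi_k=\frac{k^2(1-\cH)}{k+(N-k)\cH}.
\end{equation}
Consider a step with $k$ larger than a constant and $|\theta_k|\le\sqrt k$. Drop the index $k$, and mark the next state by a prime. For unit matrices $a,b$, put $A=\Pi\iota(a)\Pi$ and $B=\Pi\iota(b)\Pi$. When $G$ is invertible, $\Pi'=\Pi-\Pi YG^{-1}Y^*\Pi$, and so
\begin{align*}
\langle a,T'-T\rangle&=-\re\tr(G^{-1}Y^*AY),\\
\langle b,(\Phi'-\Phi)a\rangle&=-\re\tr\bigl(G^{-1}Y^*(AB^*+B^*A)Y\bigr)\\
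&\qquad+\re\tr(G^{-1}Y^*AY\,G^{-1}Y^*B^*Y).
\end{align*}
The right sides do not change if $G$ and all the other quadratic forms in $Y$ are divided by $k$. The operators in these forms have bounded norm and rank at most $\sigma k$. After the division, each form therefore has bounded mean and, by \eqref{chaos}, fluctuation $O(k^{-1/2})$ in every $L^p$.

Apply Taylor's formula at the means. Each increment is its value at the means, plus a centered term $O(k^{-1/2})$, plus a remainder $O(1/k)$, both in every conditional $L^p$. The event $|G-T|>k/4$ is absorbed in the remainder: its probability is smaller than any power of $1/k$, and the increments are bounded because $\Pi-\Pi'$ has rank $\sigma$.

At the means, the increment of $T$ is $-\Phi(T^{-1})$, and that of $\Phi$ is $-2\Phi/k+\Phi^2/k^2+O(|\theta|/k)$. Put $R=k-\Phi$ and use $T^{-1}=I/k-\theta/k^2+O(|\theta|^2/k^3)$. We obtain
\begin{align*}
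\theta'&=\theta-R\theta/k^2+\xi_1+O(1/k),\\
R'&=R-R^2/k^2+\xi_2+O((1+|\theta|)/k),
\end{align*}
where $\xi_1,\xi_2$ are centered and $O(k^{-1/2})$. The operator $\bar R=k-\bar\Phi$ satisfies $0\le\bar R\le2k$ and
\[
\bar R'=\bar R\Bigl(1+\frac{\bar R}{k(k-1)}\Bigr)^{-1}=\bar R-\bar R^2/k^2+O(1/k).
\]
So the difference $\Delta=R-\bar R$ obeys
\[
\Delta'=\Delta-(R\Delta+\Delta\bar R)/k^2+\xi_2+O((1+|\theta|)/k).
\]
By \eqref{spectrum}, $-\sqrt k\le R\le k$. The linear maps acting on $\theta$ and on $\Delta$ thus have norm at most $1+k^{-3/2}$.

Stop both processes when $|\theta_k|>\sqrt k$ for the first time, or when $k$ reaches the constant above. For random vectors with $\E(\xi\mid X)=0$ and $p\ge2$, one has $\|X+\xi\|_p^2\le\|X\|_p^2+(p-1)\|\xi\|_p^2$ \cite{rx}. For the stopped process this gives
\[
\|\theta'\|_p\le(1+k^{-3/2})\max(\|\theta\|_p,1)+C_p/k.
\]
The initial values are $O(\log^2N)$, so $\|\theta_k\|_p=O(\log^2N)$. The same argument then gives $\|\Delta_k\|_p=O(\log^3N)$. By Markov's inequality, it is overwhelming that no stop occurs for $k\ge N^{\eps/2}$ and that \eqref{rigid} holds in this range. For smaller $k$, both $\Phi_k$ and $\bar\Phi_k$ are $O(k)$. The claim follows.

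\emph{Step 3: the product of the conditional means.} Let $z_k=\E_k(\det G_k)^{\beta/2}$ and write $G_k=k(I+M)$. Then $\E_k\tr M=0$, and when $|\theta_k|\le\sqrt k$,
\[
z_k=k^{\beta\sigma/2}\Bigl(1+\frac{\beta^2}8\E_k(\tr M)^2-\frac\beta4\E_k\tr M^2+O(k^{-3/2})\Bigr).
\]
Write $Y=\sum\gamma_\alpha L_\alpha$ with independent standard $\gamma_\alpha$, and let $B$ now run over the matrices $L_\alpha^*\Pi_kL_{\alpha'}$. Then $\Phi_k(a)=\sum BaB^*$ and $\sum|B|^2=\sigma k$. Over $\R$, Wick's formula gives
\[
k^2\E_k(\tr M)^2=2\sum(\tr B)^2,\qquad k^2\E_k\tr M^2=|\theta_k|^2+\sigma k+\sum\tr B^2,
\]
while $\tr(\Phi_k|\fu)=\frac12\sum((\tr B)^2-\tr B^2)$. Over $\C$, the same two quantities are $\sum|\tr B|^2=\tr(\Phi_k|\fu)$ and $|\theta_k|^2+\sigma k$.

Call step $k$ \emph{good} if $|\Phi_k-\bar\Phi_k|\le k^{1/4}$. As $\bar\Phi_kI=kI$, this implies $\theta_k=O(k^{1/4})$. For a good step with $k$ large we get, over both fields,
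\begin{equation}\label{onestep}
z_k=k^{\beta\sigma/2}\exp\Bigl(-\frac{\beta\sigma}{4k}+\frac12\sum_\eta\frac{1-\eta}{k+(N-k)\eta}+O(k^{-3/2})\Bigr),
\end{equation}
where $\eta$ runs over the eigenvalues of $\cH|\fu$.

Let $k_0=\lfloor N^\eps\rfloor$. By Step 2, it is overwhelming that all steps $k>k_0$ are good. Let $W$ be the product of $(\det G_k)^{\beta/2}/z_k$ over the good steps $k>k_0$. Goodness of step $k$ is known before $Y_k$ is revealed, so $\E W=1$. By \eqref{crude} and \eqref{onestep}, $\E W^2\le N^C$. Hence $\E W1_\Omega\to1$ for every overwhelming event $\Omega$. It therefore suffices to estimate, on such an event determined by the steps $k>k_0$, the product
\[
\prod_{k>k_0}z_k\cdot\E_{k_0}\prod_{k\le k_0}(\det G_k)^{\beta/2}.
\]
By Stirling's formula,
\begin{equation}\label{stirling}
\prod_{k_0<k\le N}k^{\beta\sigma/2}e^{-\beta\sigma/(4k)}\sim(N/e)^{\beta\sigma N/2}(k_0/e)^{-\beta\sigma k_0/2}.
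\end{equation}
For each $\eta$, comparison with an integral gives
\begin{equation}\label{sum}
\sum_{k_0<k\le N}\frac{1-\eta}{k+(N-k)\eta}\le C-\log(\eta+1/N).
\end{equation}
By \eqref{crude}, the last $k_0$ steps contribute at most $k_0^C(k_0/e)^{\beta\sigma k_0/2}$. Since $\eps$ is arbitrary, (b) follows.

\emph{Step 4: the last steps.} In case (c) take $k_0=\lfloor N^c\rfloor$. The sum in \eqref{sum} is $-\log\eta+o(1)$ for $\eta\ge N^{-c}$. It is $\log(N/k_0)+o(1)$ for $\eta=0$, which occurs $q(\beta-1)$ times on $\fu$. It remains to evaluate the last $k_0$ steps.

Let $a$ run over an orthonormal basis of $(\ker\cH)^\perp$. Put $A=\Pi_k\iota(a)\Pi_k$ and $\kappa_k=\sum|A|^2=\sum\langle a,\Phi_ka\rangle$. For $k_1=\lfloor\sqrt N\rfloor$, \eqref{rigid} shows that $\kappa_{k_1}\le N^{2c}$ is overwhelming. The projector $Q=\Pi_k-\Pi_{k-1}$ satisfies
\[
|\Pi_{k-1}A\Pi_{k-1}|^2\le|A|^2-|QA|^2,\qquad(\tr G_k)\,Q\ge\Pi_kY_kY_k^*\Pi_k.
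\]
So $\kappa_k$ decreases as $k$ decreases, and if $\kappa_k\ne0$ then $\kappa_{k-1}\le(1-\zeta)\kappa_k$, where
\[
\zeta=1_{\{\tr G_k\le2\sigma k\}}\frac{\sum\tr(Y_k^*AA^*Y_k)}{2\sigma k\,\kappa_k}\in[0,1].
\]
By \eqref{chaos}, $\E_k\zeta\sim1/(2\sigma k)$ and $\E_k\zeta^2=O(k^{-2})$. For fixed $p$ and large $k$, it follows that $\E_k\kappa_{k-1}^p\le(1-p/(3\sigma k))\kappa_k^p$. Between $k_1$ and $k_0$, the conditional $L^p$-norm is thus multiplied by $O((k_0/k_1)^{1/(3\sigma)})=O(N^{-16c})$. So $\kappa_{k_0}\le N^{-12c}$ is overwhelming.

On this event, consider the block diagonal Gaussian matrix $\Pi_{k_0}Y$. The covariance of its values on two unit vectors $z,z'$ is $\Pi_{k_0}\iota(zz'^*)\Pi_{k_0}$. Now $zz'^*$ equals $\sum_l(z'^*p_lz/S)p_l$ plus an element of $(\ker\cH)^\perp$, and $\iota(p_l)$ is the projector onto the $l$th summand of $\cE$. On the space of block diagonal matrices, the covariance operator of $\Pi_{k_0}Y$ therefore lies between $(1-CN^{-6c})/S$ and $(1+CN^{-6c})/S$.

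The last $k_0$ blocks have $O(k_0^2)$ entries, and $|\det|^\beta$ is homogeneous of degree $O(k_0)$ in them. Compare their density with the Gaussian densities for the two extreme variances. Since $k_0^2N^{-6c}\to0$, the expectation is asymptotic to the one for independent entries of variance $1/S$. The latter is $\Gamma^q$, where $\Gamma$ is the mean of $|\det|^\beta$ for a square matrix of size $n=Sk_0$ with such entries. For standard entries this mean is $2^{n/2}\pi^{-1/2}((n-1)/2)!$ over $\R$ and $n!$ over $\C$. So
\[
\Gamma\sim\frac{\varsigma}{\sqrt2}\Bigl(\frac{\beta k_0}{2\pi}\Bigr)^{(\beta-1)/2}(k_0/e)^{\beta Sk_0/2}.
\]
Multiplying $\Gamma^q$ by $\prod_{k>k_0}z_k$, and using \eqref{onestep} and \eqref{stirling}, gives (c).
\end{proof}

\section{Counting tuples of solutions}
We realize the flags by independent standard Gaussian vectors $\gamma_{j\alpha}\in(\F^{\mathbf m})^j$, $1\le\alpha\le c_j$. The space $U_j$ is the orthogonal complement of the $\gamma_{j'\alpha}$ with $j'\ge j$ in its chain. A \emph{marked solution} is a subspace $V$ of dimension $s$, with a configuration $(E_j)$ in it, such that $\gamma_{j\alpha}\perp E_j$ for all $j,\alpha$. Choosing the $E_j\subseteq V^j\cap U_j$ successively along each chain, we see that every solution has a marking. It has several if some $\dim(V^j\cap U_j)>d_j$.

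Our tool is the Kac--Rice formula \cite[Chapter 6]{aw}. Consider a smooth Gaussian section of a vector bundle, nondegenerate at every point. If the rank exceeds the dimension of the base, the section almost surely has no zero. If they are equal, the expected number of zeros in a Borel set is an integral over that set. The integrand is the density of the section at $0$ times the conditional mean of the absolute Jacobian, given that the section vanishes.

The $q$-tuples of marked solutions in direct sum are the zeros of such a section, namely the family of projections of the $\gamma_{j\alpha}$ onto the sums of the markings. By \eqref{size}, its rank over $\F$ is
\[
q\sum c_jd_j=\sum qs_i(m_i-qs_i)+f_q,
\]
which is the dimension of the base. In particular, a given null set almost surely contains no zero.

\begin{lemma}\label{direct}
For large $m$, almost surely, any $q$ distinct marked solutions are stable, pairwise non-isomorphic and in direct sum.
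\end{lemma}
\begin{proof}
Configurations which are not stable form a null set. So do isomorphic pairs, because $D\ge1$. Hence all marked solutions are stable, and two of them in direct sum are not isomorphic.

We argue by induction on $q$. Let $V_1,\ldots,V_{q-1}$ be in direct sum, let $E_j^0$ be the sum of their markings, and let $(V_q,(E_j))$ be another marked solution. Put $T=V_1+\cdots+V_q$ and suppose that $T_0=V_q\cap(V_1+\cdots+V_{q-1})\ne0$. Then
\[
\sum w_j\dim(E_j^0+E_j)-[T]=[T_0]-\sum w_j\dim(E_j^0\cap E_j).
\]
By stability this is nonnegative, and it vanishes only if $T_0=V_q$ and $E_j\subseteq E_j^0$ for all $j$.

The pair $(T,(E_j^0+E_j))$ depends on $m[T]+O(1)$ parameters, and it satisfies $m\sum w_j\dim(E_j^0+E_j)+O(1)$ nondegenerate Gaussian equations. Only finitely many dimensions are possible. So the positive case almost surely does not occur for large $m$.

In the zero case with $q=2$, the two marked solutions coincide. This proves the lemma for $q=2$. In the zero case with $q>2$, one of the projections $V_q\to V_l$ is a nonzero morphism. It is then an isomorphism, which the case $q=2$ excludes.
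\end{proof}

In particular, for large $m$ each solution has exactly one marking, namely $(V^j\cap U_j)$, and it is stable. Put $\omega=\beta m/(2\pi)$.

\begin{proposition}\label{moments}
For every $q\ge1$ and every bounded Borel function $F$ on $\cM^q$,
\[
\omega^{-\beta qD/2}\,\E\sum_{V_1,\ldots,V_q\text{ distinct}}F(x(V_1),\ldots,x(V_q))\longrightarrow\int_{\cM^q}F\,d\vol.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the Kac--Rice integral.} By Lemma~\ref{direct}, we integrate over a bundle with base $\prod\Gr(m_i,qs_i)$ and fibre $\cY$. By invariance, it suffices to work in the fibre over the coordinate subspace $\F^{qs}$. Put $N_i=m_i-qs_i$. At $y\in\cY$, with subspaces $E_j$ and projectors $P_j$, the section takes values in $\cE_y=\bigoplus_jE_j^{c_j}$. Its density at $0$ is $(\beta/2\pi)^{\beta\dim\cE_y/2}$.

Represent nearby subspaces as graphs of maps $\F^{qs_i}\to\F^{N_i}$. Given that the section vanishes, its absolute Jacobian is $|\det|^\beta$ of a matrix over $\F$ with the following columns.
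\begin{itemize}
\item For each $\xi$ in an orthonormal $\F$-basis of the tangent space of $\cY$, there is a column $(\xi_j^*\gamma'_{j\alpha})_{j,\alpha}$, where $\gamma'_{j\alpha}$ is standard Gaussian in $E_j^\perp\subseteq(\F^{qs})^j$.
\item For each $i$, there are $N_i$ blocks $z\mapsto(P_j(z\otimes\gamma''_{j\alpha}))_{j,\alpha}$, where $z\in\F^{qs_i}$ and $\gamma''_{j\alpha}$ is standard Gaussian in $\F^{\nu_{ij}}$. Each block has its own vectors $\gamma''_{j\alpha}$.
\end{itemize}
All these Gaussian vectors are independent.

Divide the blocks of type $i$ by $\sqrt{u_i}$. Let $N=m+O(1)$ be the largest integer with $u_iN\le N_i$ for all $i$. Grouping $u_i$ blocks of each type $i$, we form $N$ independent copies of a Gaussian map $Y_y:\F^\sigma\to\cE_y$, where $\sigma=qS$. A bounded number of columns remain. Divide them by $\sqrt N$ and call the resulting matrix $L$. When $L$ is injective, let $\Pi$ be the projector whose kernel is its range. Put
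\[
J(y)=\E\bigl[\det(L^*L)^{\beta/2}Z(Y_y,\Pi)\bigr].
\]
The mean absolute Jacobian is $J(y)$ times a factor which does not depend on $y$ and is asymptotic to $N^{\beta f_q/2}\prod_i(N_i/e)^{\beta qs_iN_i/2}$.

Let $o_k=\prod_{b=1}^k\vol(\mathbb S^{\beta b-1})$. Then $\vol\Gr(m_i,k)=o_{m_i}/(o_ko_{m_i-k})$, and the isometry group of $\F^k$ has volume $2^{\beta k(k-1)/4}o_k$ in the Frobenius metric. For bounded $b$, Stirling's formula gives
\[
\vol(\mathbb S^{\beta(N_i+b)-1})\sim\sqrt2\,\Bigl(\frac{2\pi e}{\beta N_i}\Bigr)^{\beta N_i/2}(u_i\omega)^{-(\beta b-1)/2}.
\]
Multiply over $b=1,\ldots,qs_i$ and over $i$. The numbers $\beta b-1$ add up to $\dim\fk$, and the powers of $u_i$ are those which the metric $\Tr$ puts into $\vol K$. So the expected sum equals
\begin{equation}\label{rice}
(1+o(1))\,\frac{2^{\dim\fp/2}\,\omega^{(\beta f_q-\dim\fk)/2}}{\vol K}\int_\cY FJ\,d\vol,
\end{equation}
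where $F$ is evaluated at the shapes of the summands.

\emph{Step 2: two properties of $Y_y$.} Embed $\fg$ in $\F^{\sigma\times\sigma}$ by repeating $a_i$ along the diagonal $u_i$ times. This is an isometry. If $\pi$ is the orthogonal projection onto $\fg$, then $\iota(a)=\bigoplus_{j,\alpha}P_j\pi(a)P_j$. In particular $\E Y_yY_y^*=I$. Extend $\cH_y$ by the identity on $\fg^\perp$. By \eqref{hessian}, for any $\Pi$ of bounded corank,
\begin{equation}\label{initial}
\Phi=N(1-\cH_y)+O(1+N|\mu(y)-I|).
\end{equation}

Next let $g=e^v$ with $v\in\fp$ and $|v|\le1$. Define $R_g:\cE_{gy}\to\cE_y$ by applying $P_jg^*$ to each component. Then $R_gY_{gy}=Y_yg^*$ and $|\det R_g|=\prod_j\det(X_j^*g^*gX_j)^{c_j/2}$. The singular values of $R_g$ are $e^{O(|v|)}$. The determinant defining $Z$ can be computed in the whole space, by adding an orthonormal basis of $\ker\Pi$ as columns. It follows that
\begin{equation}\label{transport}
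Z(Y_y,\Pi)=e^{\beta N\phi_y(g)+O(|v|)}Z(Y_{gy},\Pi')\qquad\text{if }\ker\Pi=R_g\ker\Pi'.
\end{equation}
This is where the likelihood enters the count.

\emph{Step 3: the main term.} For $y\in\cX_q$, let $\gap(y)$ be the minimum of $1$ and of all eigenvalues of $\cH_y$ except the $\beta q$ smallest. This function is continuous, semialgebraic and positive on $\cB$. In the notation of Lemma~\ref{polar}, with $c=1/(100\sigma)$, let
\[
\cY'=\{e^vy_0\mid\gap(y_0)\ge N^{-c},\ |v|\le N^{c-1/2}\}.
\]
On $\cY'$ we have $\mu\to I$, and $L^*L\to I$ uniformly in every $L^p$ by the law of large numbers.

For $y=e^vy_0\in\cY'$, we use \eqref{transport} to pass to $y_0$, and check the assumptions of Proposition~\ref{det}(c). The map $Y_{y_0}$ is block diagonal. With $g=e^v$, the map $R_g$ sends the span of the columns of the first kind onto the space of vectors $(\xi_j^*g^*\gamma'_{j\alpha})$, with $\xi$ tangent to $\cY$ at $y_0$. This tangent space is the direct sum of $q$ subspaces of equal dimension. The $l$th consists of the motions of $(V_l,x_l)$ alone, and its elements satisfy $\xi=\xi p_l$. The remaining blocks in $L$ split in the same way. So $R_g\ker\Pi$ is a sum of subspaces of equal dimension in the $q$ summands of $\cE_{y_0}$. Together with \eqref{initial}, this is what is needed.

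By \eqref{taylor}, and since $N|v|^3\to0$, we obtain uniformly on $\cY'$
\[
J(e^vy_0)\sim(\varsigma/\sqrt2)^q\,\omega^{q(\beta-1)/2}\,{\det}'(\cH_{y_0}|\fk)^{-1/2}\,e^{-\beta N\langle v,\cH_{y_0}v\rangle}.
\]
Integrate in the coordinates $(y_0,v)$, measuring $v$ by the norm $|v\cdot y_0|$. By Lemma~\ref{polar}, the Jacobian of $(y_0,v)\mapsto e^vy_0$ is $1$ at $v=0$. Along $\cB$, the projector onto $\ker\cH_{y_0}$ has derivative $O(1/\gap(y_0))$. So the Jacobian is $1+O(|v|/\gap(y_0))=1+o(1)$ on $\cY'$.

The range of $v$ contains the ellipsoid $N|v\cdot y_0|^2\le N^c$, so the integral over $v$ is asymptotic to $(2\omega)^{-(\dim\fp-q)/2}$. Integration over the orbit of $y_0$ brings in \eqref{orbit}. This cancels the determinant, $\varsigma^q$ and $\vol K$. The powers of $2$ cancel as well. The exponent of $\omega$ is
\[
\tfrac12\bigl(\beta f_q-\dim\fk+q(\beta-1)-\dim\fp+q\bigr)=\tfrac12\beta qD,
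\]
since $\dim\fk+\dim\fp=\beta q^2\sum s_i^2$. The sets $\{\gap\ge N^{-c}\}/K$ exhaust $\cB/K$, which is $\cM^q$ up to a null set. Therefore $\cY'$ contributes $\omega^{\beta qD/2}(\int F\,d\vol+o(1))$ to \eqref{rice}.

\emph{Step 4: the remainder.} We must still rule out an accumulation of solutions near shapes which are not stable or which coincide. Put $\delta=N^{-1}\log^2N$ and $\rho=C_1\sqrt\delta$, with $C_1$ large. The mean of $\det(L^*L)^{\beta/2}$ is bounded on $\cY$. For $y\in\cY$, let $v'$ minimize $\phi_y(e^{v'})$ over the unit ball of $\fp$, and put $y'=e^{v'}y$.

If $\phi_y(e^{v'})<-\delta$, then \eqref{transport} and Proposition~\ref{det}(a) give $J(y)\le N^Ce^{-\log^2N}$. As $\cY$ has finite volume, these points are negligible.

Otherwise, $|\mu(y')-I|\le\delta$. Indeed, the gradient at the minimizer is zero if $|v'|<1$, and is radial by Gauss's lemma if $|v'|=1$. In the second case its norm is the absolute slope of $\phi_y(e^{tv'})$ at $t=1$, which is at most $\delta$ by convexity. Lemma~\ref{ratio} now gives $\Lambda(y')\le C\delta$, and hence $\Lambda(y)\le C\delta$. Write $y=e^vy_0$. By the same lemma, $y$ and $y'$ are within $\rho$ of $Ky_0$. By \eqref{transport}, \eqref{initial} and Proposition~\ref{det}(b),
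\begin{equation}\label{upper}
J(y)\le C_\eps N^\eps\det\bigl((\cH_{y'}+1/N)|\fk\bigr)^{-1/2}.
\end{equation}
If $\gap(y_0)\ge N^{-c}$ and $|v|>N^{c-1/2}$, then \eqref{taylor} and convexity give $\Lambda(y)\ge N^{c-1}/2$, which exceeds $C\delta$. So the points left outside $\cY'$ have $\gap(y_0)<N^{-c}$.

Fix $y_1\in\cX_q$, and consider those of these points for which $y_0$ is within $\rho$ of $Ky_1$. Put $\Theta=\det((\cH_{y_1}+\rho^2)|\fk)$. The square roots of the eigenvalues of $\cH_y|\fk$ are the singular values of $a\mapsto a\cdot y$. They are $K$-invariant and Lipschitz in $y$. So \eqref{upper} gives $J(y)=O(N^{2\eps}\Theta^{-1/2})$.

The elements $e^a$ with $a\in\fk$, $|a|\le1$ and $|a\cdot y_1|\le\rho$ move $y_1$ by at most $\rho$. Their Haar measure is at least a constant times $\rho^{\dim\fk}\Theta^{-1/2}$. By a packing argument, $Ky_1$ is covered by $C\rho^{-\dim\fk}\Theta^{1/2}$ balls of radius $2\rho$. In a ball of radius $4\rho$, the volume of $\cY$ is $O(\rho^{\beta f_q})$. The points under consideration thus contribute to \eqref{rice} at most a constant times
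\begin{equation}\label{cell}
N^{(\beta f_q-\dim\fk)/2}\cdot N^{2\eps}\Theta^{-1/2}\cdot\rho^{\beta f_q-\dim\fk}\Theta^{1/2}=O(N^{3\eps}).
\end{equation}
The bound is uniform in $y_1$, however degenerate it may be.

It remains to count the points $y_1$ that are needed. Let $A$ be a semialgebraic set of representatives of the $K$-orbits in the image of $\cB$. It has dimension $k=\beta qD$. The zero set $A_0$ of $\gap$ on $\bar A$ lies in $\bar A\setminus A$, so its dimension is less than $k$. If $A_0$ is empty, no point is left for large $N$. Otherwise, by \L ojasiewicz's inequality, the points of $A$ with $\gap<N^{-c}$ lie within $\rho'=N^{-c'}$ of $A_0$, for some $0<c'<1/2$. Cover $A_0$ by $C\rho'^{\,1-k}$ balls of radius $\rho'$. Cover the part of $A$ in each doubled ball by $C(\rho'/\rho)^k$ balls of radius $\rho$. Then $C\rho'\rho^{-k}=O(N^{k/2-c'})$ points $y_1$ suffice. By \eqref{cell} with $3\eps<c'$, the remainder is $o(N^{\beta qD/2})$.
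\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The assertions on $\cM$ and on the intersections follow from Proposition~\ref{basic} and Lemma~\ref{direct}. Expand the $q$th power of $\sum_VF(x(V))$. By Proposition~\ref{moments}, the tuples of distinct solutions contribute $\omega^{\beta qD/2}((\int F\,d\vol)^q+o(1))$ to its mean. By the same proposition for smaller $q$, the tuples with a repetition contribute $O(\omega^{\beta(q-1)D/2})$. So every moment of the normalized sum converges to the corresponding power of $\int F\,d\vol$. The even moments of their difference then tend to zero, which is convergence in every $L^p$, $p<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{acgh} E. Arbarello, M. Cornalba, P. Griffiths and J. Harris, \emph{Geometry of Algebraic Curves I}, Springer, 1985.
\bibitem{amr} C. Auderset, C. Mazza and E. A. Ruh, Grassmannian estimation, arXiv:0809.3697.
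\bibitem{aw} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{bbm} G. Ben Arous, P. Bourgade and B. McKenna, Exponential growth of random determinants beyond invariance, arXiv:2105.05000.
\bibitem{bf} G. Bergqvist and P. J. Forrester, Rank probabilities for real random $N\times N\times2$ tensors, \emph{Electron. Commun. Probab.} 16 (2011).
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{bblm} P. Breiding, P. B\"urgisser, A. Lerario and L. Mathis, Probabilistic intersection theory in Riemannian homogeneous spaces, arXiv:2502.08256.
\bibitem{ber} P. Breiding, S. Eggleston and A. Rosana, Typical ranks of random order-three tensors, preprint, 2024.
\bibitem{bfgoww} P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter and A. Wigderson, Towards a theory of non-commutative optimization, \emph{Proc. FOCS}, 2019.
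\bibitem{bl} P. B\"urgisser and A. Lerario, Probabilistic Schubert calculus, \emph{J. Reine Angew. Math.} 760 (2020).
\bibitem{dsw} H. Derksen, A. Schofield and J. Weyman, On the number of subrepresentations of a general quiver representation, \emph{J. London Math. Soc.} 76 (2007).
\bibitem{dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{eks} A. Edelman, E. Kostlan and M. Shub, How many eigenvalues of a random matrix are real?, \emph{J. Amer. Math. Soc.} 7 (1994).
\bibitem{fm} L. M. Feh\'er and \'A. K. Matszangosz, Real solutions of a problem in enumerative geometry, arXiv:1401.4638.
\bibitem{forrester} P. J. Forrester and A. Mays, Pfaffian point process for the Gaussian real generalised eigenvalue problem, \emph{Probab. Theory Related Fields} 154 (2012).
\bibitem{heckman} G. J. Heckman, Projections of orbits and asymptotic behavior of multiplicities for compact connected Lie groups, \emph{Invent. Math.} 67 (1982).
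\bibitem{kn} G. Kempf and L. Ness, The length of vectors in representation spaces, in \emph{Algebraic Geometry}, Lecture Notes in Math. 732, Springer, 1979.
\bibitem{king} A. D. King, Moduli of representations of finite dimensional algebras, \emph{Quart. J. Math.} 45 (1994).
\bibitem{lm} A. Lerario and L. Mathis, Probabilistic Schubert calculus: asymptotics, arXiv:1912.08291.
\bibitem{mccullagh} P. McCullagh, An asymptotic approximation for the permanent of a doubly stochastic matrix, \emph{J. Stat. Comput. Simul.} 84 (2014).
\bibitem{rx} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality, \emph{Ann. Probab.} 44 (2016).
\bibitem{sz} B. Shiffman and S. Zelditch, Distribution of zeros of random and quantum chaotic sections of positive line bundles, \emph{Comm. Math. Phys.} 200 (1999).
\bibitem{vakil} R. Vakil, Schubert induction, \emph{Ann. of Math.} 164 (2006).
\bibitem{yc} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
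\end{thebibliography}
\end{document}
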